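# A Least-Squares Proof of the Asymptotic Variance of Sketch Estimates for Two-Way and Multi-Way Associations

Claude

*Autonomous unpublished manuscript*

*Each cell of a sample contingency table gives its own estimate of how often two words co-occur, and the maximum likelihood estimator of Li and Church (2007) is essentially a weighted average of these estimates. We turn this observation into an elementary proof of their asymptotic variance formulas, for any fixed number of words. We assume only that $q(1-q)x_*\to\infty$, where $q$ is the sampling rate and $x_*$ is the smallest cell of the population table. The comparison with Broder's sketches then takes two lines of algebra.*

## 1. Introduction

Li and Church (2007) estimate word associations from short sketches of an inverted index, using a maximum likelihood estimator (MLE) that respects the known document frequencies. Their main result is a large-sample formula for its variance. From this formula they conclude that the MLE improves on simple scaling, and that it needs about half as many samples as the method of Broder (1997). We give a simpler proof of this result.

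### 1.1 Postings, Sketches, and Contingency Tables

There are $D$ documents and $m\ge2$ words. The postings $\mathrm P_l$ are the $f_l$ documents that contain word $l$, and the $f_l$ are called the **margins**. The postings split the corpus into $N=2^m$ cells, with sizes $x=(x_1,\dots,x_N)$. For two words we write $x=(a,b,c,d)$, where

$$a=|\mathrm P_1\cap \mathrm P_2|,\qquad b=f_1-a,\qquad c=f_2-a,\qquad d=D-f_1-f_2+a .$$

Permute the document IDs $1,\dots,D$ uniformly at random. The sketch $\mathrm K_l$ keeps the $k_l$ smallest IDs of $\mathrm P_l$, where $1\le k_l\le f_l$. The sketches reveal the cell of every document up to $D_s=\min_l\max(\mathrm K_l)$. Counting these documents by cell gives the **sample table** $s$, written $(a_s,b_s,c_s,d_s)$ for two words. Put

$$q=\min_l\frac{k_l}{f_l},\qquad \sigma^2=\frac1q-1,\qquad x_*=\min_i x_i .$$

### 1.2 Four Estimates of One Number

Suppose for a moment that each document were sampled independently with probability $q$. Knowing the margins, we could estimate $a$ in four ways:

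$$\frac{a_s}{q},\qquad f_1-\frac{b_s}{q},\qquad f_2-\frac{c_s}{q},\qquad \frac{d_s}{q}-(D-f_1-f_2).$$

These estimates are independent and unbiased, with variances $\sigma^2a$, $\sigma^2b$, $\sigma^2c$, and $\sigma^2d$. Their best weighted average has variance $\sigma^2H$, where

$$\frac1H=\frac1a+\frac1b+\frac1c+\frac1d. \tag{1}$$

This is the formula of Li and Church. To prove it, we show that the MLE is close to this average (Lemma 1), and that sketches behave like independent sampling (Lemma 2).

### 1.3 An Example

Table 4 of Li and Church gives $x=(13517,\,14116,\,3852,\,34051)$ for the words *THIS* and *HAVE*, so $H\approx2305$. At $q=0.01$, the formula predicts a standard error of about 480. The corresponding figure for simple scaling is about 1,030. Most of the weight goes to the small cell $c$, which simple scaling ignores.

### 1.4 What the Proof Needs

The original derivation computes a Fisher information and invokes general likelihood theory (Lehmann and Casella 1998). It also makes three approximations:

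1. It treats $s$ as hypergeometric given $D_s$, although one sample margin always equals its sketch size.
2. It inserts a finite population correction into a with-replacement calculation.
3. It treats two Jensen inequalities as equalities.

Our proof needs no likelihood theory, no limit theorem for finite populations, no Hessians, and none of these approximations. One argument covers both of their likelihoods, their margin-free baseline, and every $m$. Beyond routine probability, it uses two textbook results:

- **The central limit theorem.** A standardized binomial variable tends to $N(0,1)$ in distribution if the variance of the binomial tends to infinity.
- **Doob's inequality.** If $M$ is a martingale on $[\lambda_0,\lambda_1]$ with left- or right-continuous paths, then $\mathbf{Pr}(\sup|M|>\epsilon)\le \mathrm E|M(\lambda_1)|^p/\epsilon^p$ for $p\ge1$.

Section 5.3 credits the earlier ideas on which the proof draws.

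## 2. Outline of Results

Li and Church consider an exact log likelihood and a with-replacement simplification:

$$Q(\xi)=\sum_{i=1}^N\sum_{j=0}^{s_i-1}\log(\xi_i-j)\qquad\text{or}\qquad Q(\xi)=\sum_{i:\,s_i>0}s_i\log \xi_i. \tag{2}$$

The MLE $\hat x$ maximizes $Q$ over real tables $\xi$ that have the same margins and total as $x$ and satisfy $\xi_i\ge s_i$ for all $i$. Either choice of $Q$ is allowed, and ties may be broken by any fixed rule.

Limits are taken with $m$ fixed, along any sequence of corpora and sketch sizes for which

$$n:=q(1-q)\,x_*\longrightarrow\infty. \tag{3}$$

This includes the classical setting of fixed positive cell proportions and a growing sample, with $q$ bounded away from 1. It also allows sparse tables, whose cells have very different sizes. We write $Y\rightsquigarrow N(0,1)$ for convergence in distribution together with convergence of all moments, and $\sim$ for a ratio tending to 1.

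**Theorem 1.** *Let $m=2$ and assume (3). Then $(\hat a_{MLE}-a)/(\sigma\sqrt H)\rightsquigarrow N(0,1)$. In particular, the bias is negligible compared with the standard error, and*

$$\mathrm{Var}(\hat a_{MLE})\sim\frac{\max\left(\frac{f_1}{k_1},\frac{f_2}{k_2}\right)-1}{\frac1a+\frac1b+\frac1c+\frac1d}\sim\frac{\mathrm E\left(\frac D{D_s}\right)-1}{\frac1a+\frac1b+\frac1c+\frac1d}. \tag{4}$$

*The same holds for the margin-free estimator $\hat a_{MF}=a_sD/D_s$, with $H$ replaced by the larger number $\left(\frac1a+\frac1{D-a}\right)^{-1}$.*

These are Equations (9)–(11) of Li and Church. Theorem 2, in Section 4, gives their multi-way covariance matrix. Theorem 3, in Section 5, sharpens their comparison with Broder's sketches.

## 3. The Maximum Likelihood Estimator (MLE)

We work with any $m$. Let $L$ be any subspace of $\{v\in\mathbb R^N:\sum_iv_i=0\}$, and let $\hat x$ maximize $Q$ over $\{\xi\in x+L:\xi\ge s\}$. For the MLE, $L$ consists of the tables whose margins and total are zero. Define

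$$\langle v,v'\rangle=\sum_i\frac{v_iv_i'}{x_i},\qquad \|v\|^2=\langle v,v\rangle,$$

and let $\Pi$ be the orthogonal projection onto $L$ for this inner product.

### 3.1 The MLE Is Nearly a Projection

The first lemma involves no probability. It holds for every sample table, including those with empty cells or with a maximizer on the boundary.

**Lemma 1.** *Let $x_i\ge1$ and $0\le s_i\le x_i$ be integers, and let $0<t<1$. Put $e=s/t-x$ and $\Delta=\max_i(|e_i|+1)/\sqrt{x_i}$. Then, with $C$ depending only on $N$,*

$$\|\hat x-x-\Pi e\|\le\frac{C}{\sqrt{x_*}}\left(1+\frac{\Delta^2}{1-t}\right). \tag{5}$$

*Proof.* Write

$$y=\frac st,\qquad h=\hat x-x,\qquad \eta=\max_i\frac{|h_i|}{\sqrt{x_i}},\qquad \beta=\frac1{(1-t)\sqrt{x_*}} .$$

We omit the index $i$ when working in a single cell.

*Step 1: The derivative of $Q$ is a weighted residual.* In each cell we choose $\theta\in[0,1]$ and put $z=\hat x+\theta$ and $z'=(z-s)/(1-t)$. Note that $z-z'=\frac t{1-t}(y-z)$. If $s=0$, we always take $\theta=1$, so that $z>0$.

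For the with-replacement likelihood, take $\theta=0$ when $s>0$, and put $\mu=\partial Q(\hat x)/t-1=(y-z)/z$.

For the exact likelihood, $\partial Q(\hat x)=\sum_{j<s}1/(\hat x-j)$. Comparison with an integral places this sum between $\log\frac{\hat x+1}{\hat x+1-s}$ and $\log\frac{\hat x}{\hat x-s}$, the latter possibly infinite. Choose $\theta$ so that the sum equals $\log\frac z{z-s}$, and put

$$\mu=\frac{1-t}t\big(\partial Q(\hat x)+\log(1-t)\big)=\frac{1-t}t(\log z-\log z').$$

In both cases, using the mean value theorem in the second,

$$\mu=\frac{y-z}{w}=\frac{e-\theta-h}{w}\qquad\text{for some $w>0$ between $z$ and $z'$, inclusive.} \tag{6}$$

Because $z-x=h+\theta$ and $z'-x=(h+\theta-te)/(1-t)$,

$$|w-x|\le\frac{|h|+|e|+1}{1-t}\le\beta(\eta+\Delta)\,x. \tag{7}$$

The vector $\mu$ is a positive multiple of $\nabla Q(\hat x)$ plus a constant vector, and vectors in $L$ sum to zero. Since $x$ is feasible, the optimality of $\hat x$ gives

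$$\sum_i\mu_ih_i\ge0. \tag{8}$$

If $\hat x_i>s_i$ for every $i$, it also gives $\sum_i\mu_iv_i=0$ for all $v\in L$.

*Step 2: The error is small.* We claim that $\mu h\le\Delta^2$ in every cell. Put $\tilde x=x+\theta\ge s$. Then $\mu h=(y-z)(z-\tilde x)/w$, which is positive only in the following two cases.

- If $y<z<\tilde x$, then $w\ge z$, so $\mu h\le(1-y/z)(\tilde x-z)\le(y-\tilde x)^2/\tilde x$.
- If $\tilde x<z<y$, then $w\ge z'>0$. The ratio $(z-\tilde x)/z'$ is nondecreasing in $z$ and equals $(y-\tilde x)/y$ at $z=y$. So $\mu h\le(y-\tilde x)^2/y$.

Both bounds are at most $(e-\theta)^2/x\le\Delta^2$, which proves the claim.

By (8), it follows that $-\mu h\le N\Delta^2$ in every cell. In a cell attaining $\eta$, (6) and (7) turn this into

$$\eta^2-\eta\Delta\le N\Delta^2\big(1+\beta(\eta+\Delta)\big).$$

If $\eta\ge2\Delta$, then $\eta^2/2\le N\Delta^2(1+2\beta\eta)$, and dividing by $\eta/2$ gives $\eta\le N\Delta+4N\beta\Delta^2$. So in all cases, with $\rho=\beta\Delta$,

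$$\eta+\Delta\le2N\Delta(1+2\rho). \tag{9}$$

*Step 3: Project.* We must show that $\|h-\Pi e\|=O(\rho\Delta+1/\sqrt{x_*})$. If $\rho>1/(8N)$, this follows from (9), because $\|h-\Pi e\|\le\sqrt N(\eta+\Delta)$.

Otherwise (9) gives $\beta(\eta+\Delta)\le4N\rho\le\frac12$. By (7), in every cell $x/w=1+O(\rho)$ and

$$\hat x-s=(1-t)x+h-te\ge\tfrac12(1-t)x>0.$$

Hence the vector $(\mu_ix_i)_i$ is orthogonal to $L$ for $\langle\cdot,\cdot\rangle$. By (6), it differs from $e-\theta-h$ by $O(\rho\Delta)$ in norm. Applying $\Pi$ gives $\|\Pi e-\Pi\theta-h\|=O(\rho\Delta)$. Finally, $\|\Pi\theta\|\le\sqrt{N/x_*}$. ∎

### 3.2 Sketches Behave Like Independent Sampling

Generate the permutation by giving the documents independent uniform labels in $(0,1)$ and sorting them. Let $T_l$ be the $k_l$-th smallest label in $\mathrm P_l$, and let $T=\min_lT_l$. The sample consists exactly of the documents with labels at most $T$. Put

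$$\Lambda=\frac1T-1,\qquad Z_i=\frac{s_i/T-x_i}{\sigma\sqrt{x_i}} .$$

We say that a variable has **bounded moments** if each of its absolute moments of positive order has a finite upper limit along the sequence.

**Lemma 2.** *Assume (3).*

*(i) $\Lambda/\sigma^2\to1$ in probability, and both $\Lambda/\sigma^2$ and $\sigma^2/\Lambda$ have bounded moments.*

*(ii) $(Z_1,\dots,Z_N)$ has bounded moments and tends in distribution to a vector of independent standard normals.*

*Proof.* (i) We have $\Lambda=\max_l\Lambda_l$, where $\Lambda_l=1/T_l-1$ and $T_l$ is $\mathrm{Beta}(k_l,f_l-k_l+1)$. Number the words so that $k_1=qf_1$. Note that $k_l\ge qf_l\ge n$ and $(1-q)f_l\ge n$. For a fixed integer $p\ge1$ and large $n$, the beta integral gives

$$\mathrm E\Lambda_l^p=\prod_{j=1}^p\frac{f_l-k_l+j}{k_l-j}\le(1+o(1))\sigma^{2p},\qquad \mathrm E\Lambda_1^{-p}=\prod_{j=0}^{p-1}\frac{k_1+j}{f_1-k_1-j}\sim\sigma^{-2p}.$$

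So the $p$-th moments of $\Lambda/\sigma^2$ and $\sigma^2/\Lambda$ are at most $m+o(1)$. By Markov's inequality, each ratio exceeds $1+\delta$ with probability at most $(m+o(1))(1+\delta)^{-p}$. Since $p$ is arbitrary, (i) follows.

(ii) Fix a cell $i$, and let $s_i(t)$ count its labels in $(0,t]$. Define

$$W_i(\lambda)=\frac{s_i(t)/t-x_i}{\sqrt{x_i}},\qquad t=\frac1{1+\lambda},\quad\lambda\ge0,$$

so that $Z_i=W_i(\Lambda)/\sigma$. Given the labels above $t$, the remaining labels are independent and uniform on $(0,t]$. Hence $W_i$ is a martingale in $\lambda$. Also $s_i(t)$ is $\mathrm{Binomial}(x_i,t)$, so $\mathrm EW_i(\lambda)^2=\lambda$.

The $N$ variables $W_i(\sigma^2)/\sigma$ are standardized versions of independent binomials with variances at least $n$. They therefore have the stated normal limit. For $0<\delta<1$, apply Doob's inequality to the increments of $W_i$ on $[(1-\delta)\sigma^2,(1+\delta)\sigma^2]$:

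$$\mathbf{Pr}\big(|W_i(\Lambda)-W_i(\sigma^2)|>2\epsilon\sigma\big)\le\mathbf{Pr}\big(|\Lambda/\sigma^2-1|>\delta\big)+\frac{2\delta}{\epsilon^2}.$$

By (i), and because $\delta$ is arbitrary, the $Z_i$ have the same joint limit.

It remains to bound the moments. A binomial with variance $\nu$ has $2p$-th central moment $O(\nu+\dots+\nu^p)$. Indeed, when we expand the power of a sum of centered indicators, a term survives only if each of its indicators appears at least twice.

At $\lambda=r\sigma^2$ with $r\ge1$, we have $q/r\le t\le q$, so $\nu\ge n/r\ge1/r$ for large $n$. Thus $\mathrm EW_i(r\sigma^2)^{2p}=O\big((r\sigma^2)^pr^p\big)$. By (i) and Doob's inequality,

$$\mathbf{Pr}(|Z_i|>r^2)\le\mathbf{Pr}(\Lambda>r\sigma^2)+\mathbf{Pr}\Big(\sup_{\lambda\le r\sigma^2}|W_i(\lambda)|>r^2\sigma\Big)=O(r^{-2p}),$$

uniformly in $r\ge1$. Since $p$ is arbitrary, $Z_i$ has bounded moments. ∎

### 3.3 The Variance and Bias

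**Proposition.** *Assume (3). Let $\phi$ be a nonzero linear functional on $L$, which may vary along the sequence, and define*

$$\frac1{H_\phi}=\min\Big\{\sum_i\frac{v_i^2}{x_i}:\ v\in L,\ \phi(v)=1\Big\}. \tag{10}$$

*Then $\phi(\hat x-x)/(\sigma\sqrt{H_\phi})\rightsquigarrow N(0,1)$. Moreover, $\mathrm E(D/D_s)-1\sim\sigma^2$.*

*Proof.* Apply Lemma 1 with $t=T$. Since $\sigma\sqrt{x_*}\ge\sqrt n$ and $\sigma/\sqrt{x_*}=(1-q)/\sqrt n$,

$$\frac{\|\hat x-x-\Pi e\|}\sigma\le\frac C{\sqrt n}\left(1+\frac{1-q}{1-T}\cdot\frac{\Delta^2}{\sigma^2}\right). \tag{11}$$

Here

$$\frac{1-q}{1-T}=\frac{1+1/\Lambda}{1+1/\sigma^2}\le1+\frac{\sigma^2}\Lambda,\qquad \frac\Delta\sigma\le\max_i|Z_i|+\frac1{\sqrt n}.$$

By Lemma 2 and Cauchy–Schwarz, every moment of (11) tends to zero.

Write $\phi=\langle g,\cdot\rangle$ with $g\in L$. Then $H_\phi=\|g\|^2$, and

$$\frac{\phi(\Pi e)}{\sigma\|g\|}=\frac{\langle g,e\rangle}{\sigma\|g\|}=\sum_i\frac{g_i}{\|g\|\sqrt{x_i}}\,Z_i .$$

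The coefficients form a Euclidean unit vector. Passing to subsequences on which this vector converges, we see from Lemma 2 that the sum tends to $N(0,1)$. Its moments are bounded, so they converge too. Replacing $\Pi e$ by $\hat x-x$ changes the sum by at most (11). This proves the first claim.

For the second claim, $T$ is the $D_s$-th smallest of all $D$ labels, and the sorted labels are independent of the permutation. Hence $\mathrm E(1/T\mid D_s)=D/(D_s-1)$. Also $D_s\ge\min_lk_l\ge qx_*$, and $\mathrm E\Lambda\sim\sigma^2$ by Lemma 2. Therefore

$$0\le\mathrm E\Lambda-\left(\mathrm E\frac D{D_s}-1\right)=\mathrm E\frac D{D_s(D_s-1)}\le\frac{1+\mathrm E\Lambda}{qx_*}\sim\frac{\sigma^2}n .\qquad∎$$

*Proof of Theorem 1.* Take $\phi(v)=v_1$. For the MLE, the only vector allowed in (10) is $(1,-1,-1,1)$, so $H_\phi=H$.

The margin-free table $sD/D_s$ maximizes the with-replacement likelihood when only the total is known, that is, when $L=\{v:\sum_iv_i=0\}$. Now (10) requires only $v_1=1$ and $v_2+v_3+v_4=-1$. By Cauchy–Schwarz, the minimum is $\frac1a+\frac1{b+c+d}$, which is less than $1/H$. ∎

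### 3.4 Integer Estimates and Fixed Sample Sizes

Li and Church use a cubic equation to locate the best integer value of $a$. The exact log likelihood is strictly concave in $a$, on an interval with integer endpoints, so this integer lies within 1 of the real maximizer. Since $\sigma^2H\ge\sigma^2x_*/4\ge n/4\to\infty$, Theorem 1 holds for the integer estimate as well.

Their intermediate formulas (29) and (70) are computed for a simple random sample of fixed size $D_s$. Our proof covers that model too: in Lemma 2, replace the postings by the single set of all documents, with $k_1=D_s$ and $q=D_s/D$. For sketches, we neither need nor claim a statement conditional on $D_s$.

## 4. Extension to Multi-Way Associations

Let $\mathbf X_1$ list the sizes of the cells that lie in at least two postings, and let $\mathbf X_2$ list the other $m+1$. Write the constraints on the margins and total as

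$$\mathbf A_1\mathbf X_1+\mathbf A_2\mathbf X_2=(f_1,\dots,f_m,D)^{\mathrm T}.$$

Given $\mathbf X_1$, each margin determines one single-word cell, and the total then determines the last cell. So $\mathbf A_2$ is invertible. Put $\mathbf B=\mathbf A_2^{-1}\mathbf A_1$ and

$$\mathbf J=\mathrm{diag}(\mathbf X_1)^{-1}+\mathbf B^{\mathrm T}\,\mathrm{diag}(\mathbf X_2)^{-1}\,\mathbf B .$$

**Theorem 2.** *Fix $m\ge2$ and assume (3). For any sequence of nonzero vectors $\alpha$, the MLE satisfies*

$$\frac{\alpha^{\mathrm T}(\hat{\mathbf X}_1-\mathbf X_1)}{\sigma\sqrt{\alpha^{\mathrm T}\mathbf J^{-1}\alpha}}\rightsquigarrow N(0,1).$$

*In particular, in the sense that the ratios of the quadratic forms tend uniformly to 1,*

$$\mathrm{Cov}(\hat{\mathbf X}_1)\sim\left(\max_l\frac{f_l}{k_l}-1\right)\mathbf J^{-1}\sim\left(\mathrm E\frac D{D_s}-1\right)\mathbf J^{-1}. \tag{12}$$

*Proof.* The vectors of $L$ are $(v,-\mathbf Bv)$, with squared norm $v^{\mathrm T}\mathbf Jv$. By Cauchy–Schwarz, the minimum of this form subject to $\alpha^{\mathrm T}v=1$ is $1/(\alpha^{\mathrm T}\mathbf J^{-1}\alpha)$. Apply the Proposition. ∎

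Equation (12) combines Equations (75) and (77) of Li and Church.

## 5. Related Work: Comparison with Broder's Sketches

### 5.1 Broder's Estimators

Return to two words. Write $u=a+b+c$ for the size of the union, $F=f_1+f_2=u+a$, and $R=a/u$ for the resemblance.

With $k$ IDs stored per word, Broder's estimator $\hat R_B$ is the fraction of a uniform sample of $k$ documents from the union that falls in the intersection. The minwise sketch samples with replacement, and the original sketch samples without. Both are unbiased. Their variances are the binomial and hypergeometric ones,

$$\frac{R(1-R)}k\qquad\text{and}\qquad\frac{R(1-R)}k\cdot\frac{u-k}{u-1}. \tag{13}$$

Li and Church estimate $R$ by $\hat R_{MLE}=\hat a_{MLE}/(F-\hat a_{MLE})$. They spend the same storage on either **equal samples**, $k_1=k_2=k$, or **proportional samples**, $k_l=2kf_l/F$ (taken to be integers). Their Equation (87) compares the methods through the ratio

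$$V_B=\frac{k}{qu}\cdot\frac{HF^2}{ua(b+c)}. \tag{14}$$

### 5.2 Comparison of Variances

**Theorem 3.** *Let $a,b,c,d>0$, and use equal or proportional samples.*

*(i) With equal samples, $V_B<\max(f_1,f_2)/u<1$. With proportional samples, $V_B<(1+R)/2<1$.*

*(ii) If $a/\min(f_1,f_2)\to0$ and $\max(f_1,f_2)/D\to0$, then $V_B\sim\max(f_1,f_2)/(f_1+f_2)$ with equal samples, and $V_B\to\frac12$ with proportional samples.*

*(iii) Under (3), the variance and the mean square error (MSE) of $\hat R_{MLE}$ are both asymptotic to $\sigma^2HF^2/u^4$. For either of Broder's sketches,*

$$\mathrm{MSE}(\hat R_{MLE})\le(1+o(1))\,V_B\,\mathrm{MSE}(\hat R_B).$$

*Proof.* (i) The first factor in (14) equals $\max(f_1,f_2)/u$ with equal samples, and $F/(2u)=(1+R)/2$ with proportional samples. The second factor is less than 1, because $\frac1b+\frac1c\ge\frac4{b+c}$ gives

$$\frac1H>\frac1a+\frac4{b+c}=\frac{F^2}{ua(b+c)}+\frac1u. \tag{15}$$

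(ii) Here $H\sim a$ and $F\sim u\sim b+c$, so the second factor tends to 1.

(iii) Put $\hat u=F-\hat a_{MLE}$. Then

$$\hat R_{MLE}-R=\frac F{u^2}\cdot\frac u{\hat u}\cdot(\hat a_{MLE}-a).$$

The factor $u/\hat u$ lies in $(0,2]$, since $\hat a_{MLE}\le F/2$. It tends to 1 in probability, since $\mathrm E(\hat u-u)^2/u^2\sim\sigma^2H/u^2\le\sigma^2/x_*\le1/n$. Theorem 1 now gives the variance and MSE.

The ratios of this MSE to the variances in (13) are asymptotic to $(1-q)V_B$ and $(1-q)\frac{u-1}{u-k}V_B$. Both of these are at most $V_B$, because $q\ge k/u$. ∎

Inequality (15) replaces the polynomial inequality of degree six in Equations (90)–(91) of Li and Church. It also explains the gain. The first factor in (14) compares Broder's $k$ samples from the union with the roughly $qu$ available to the MLE. The second factor is the further saving from the margins and the four-cell table.

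### 5.3 Earlier Analyses

The estimators and the variance formulas are due to Li and Church (2007). Li, Church, and Hastie (2008) describe the original sampling argument as heuristic, and justify a modified scheme for Hamming norms. We know of no earlier complete proof of (4) or (12) for sketches.

Least-squares adjustment of a table to known margins goes back to Deming and Stephan (1940). Its asymptotic agreement with likelihood methods is classical; see Neyman (1949), and for survey samples, Deville and Särndal (1992) and Chen and Qin (1993). The closest recent work is Kang et al. (2026). They show that the MLE and the best control variate estimator have the same asymptotic variance in suitable exponential families, relying on standard likelihood theory. Lemma 1 is a deterministic form of this agreement for the likelihoods (2). Its second step, which tests the optimality condition against the error itself, is similar in spirit to an argument of Owen (1990).

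The ingredients of Lemma 2 are also known. Hájek (1960) compared sampling without replacement with independent sampling. The martingale $s_i(t)/t$ is standard (Shorack and Wellner 1986), and the treatment of a random time by a maximal inequality follows Anscombe (1952) and Rényi (1957). Ting (2017) studies more generally when adaptive sampling thresholds can be treated as fixed.

Cohen and Kaplan (2009) use random labels and essentially the same cutoff $T$ to build different, unbiased estimators, which they prove dominate those based on Broder's sketch of the union. Li and König (2011) analyze an MLE with known margins for the minwise sketch.

## 6. Conclusion

Up to the remainder in Lemma 1, the error of the MLE is a projection of the error in the scaled sample table. Under condition (3), the cells of that table are asymptotically independent, with variances $(1/q-1)x_i$. The two-way, margin-free, and multi-way formulas are then three instances of the least-squares problem (10), and the improvement over Broder's sketches follows from (15).
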